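# Learning Generalised Linear Models under Arbitrary Instance-Dependent Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose binary labels follow a generalised linear model and are then flipped with unknown, instance-dependent probabilities. How much computation does it take to predict optimally on clean data? Menon, van Rooyen and Natarajan showed that the Isotron suffices when the flip probabilities are suitable functions of the true score. We remove this restriction, with three results that make no assumption on the marginal beyond those stated. First, if the noise is consistent with the distance to the boundary only up to a factor $\lambda$, then regret $\epsilon$ is attainable in time $d^{O(\sqrt\lambda\log(1/\epsilon))}$. The earlier model is the case $\lambda=1$, where our algorithm is polynomial. Second, under *arbitrary* bounded instance-dependent noise, this gives quasi-polynomial time for logistic models with bounded scores, and an exponent $\tilde O(1/\sqrt\gamma)$ for halfspaces with margin $\gamma$. Third, a statistical query lower bound matches our exponent up to a factor $O(\log 2\lambda)$.

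## 1 Learning with label noise: from boundary-consistent to arbitrary

Menon et al. (2016) proved that under bounded instance-dependent noise, low classification regret on corrupted labels implies low regret on clean labels. Their algorithmic theorem covers far less noise than this. It needs the flip probabilities to be functions of the true score $\langle w^*,x\rangle$, so that equidistant instances on one side of the boundary are equally hard to label. Any other influence on an annotator, such as image quality, voids the guarantee.

This leaves three questions. Can we learn when the noise is only roughly determined by the score? Can we learn standard models, such as logistic regression, when the noise has no structure? And what must this cost?

We answer them through one parameter, the *distortion* $\lambda\ge1$ (Definition 1). Specifically:

- on the algorithmic side, we show that:
  - distortion $\lambda$ can be handled with polynomials of degree $O(\sqrt\lambda\log(1/\epsilon))$, under any marginal and with no norm, margin or Lipschitz condition (Theorem 3);
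  - this extends the classification guarantee of Menon et al. to all bounded instance-dependent noise (Corollary 5), and their ranking guarantee to all noise that preserves order at a positive rate (Proposition 6);
- on the hardness side, we show that for every $\lambda>1$, statistical query learners need the same exponent up to a factor $O(\log2\lambda)$ (Theorem 7).

The key observation is that on each level set of a poor predictor, one low-degree polynomial exposes the mistakes, however the instances are reweighted (Lemma 2). All proofs are in the appendices.

## 2 Background and notation

### 2.1 Clean and corrupted labels

A clean distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ has marginal $M$, base rate $\pi\in(0,1)$ and class-probability function $\eta$. Flipping label $y$ with probability $\rho_y(x)$ gives the corrupted distribution $\bar{\mathcal D}$, with
$$\bar\eta=(1-\rho_1)\,\eta+\rho_{-1}\,(1-\eta).$$
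Write $\rho_{\max}=\frac12\sup(\rho_1+\rho_{-1})$. *Instance-dependent noise* (IDN) is the case $\rho_1=\rho_{-1}\le\rho_{\max}<\frac12$.

Let $\mathrm{reg}_{01}$ and $\mathrm{reg}_{\rm rank}$ denote the excess misclassification risk and the AUC regret on $\mathcal D$. The *corrupted regret at threshold $t$* of $q\colon\mathbb R^d\to[0,1]$ is
$$\overline{\mathrm{reg}}_t(q)=\mathbb E_M\big[(t-\bar\eta)_+\mathbf 1[q\ge t]\big]+\mathbb E_M\big[(\bar\eta-t)_+\mathbf 1[q\le t]\big].\tag{1}$$

Throughout, $d\ge2$, $\epsilon\in(0,\frac12]$, and $\mathbb B^d$ is the unit ball. Running times omit a polynomial factor in the bit length of the input. Sample sizes have no such factor.

### 2.2 The SIM family and the Isotron guarantee

The family $\mathrm{SIM}(L,W)$ consists of the functions $\eta(x)=u(\langle w^*,x\rangle)$ on $\mathbb B^d$, where $u$ is non-decreasing and $L$-Lipschitz and $\|w^*\|\le W$.

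In the *single index noise* (SIN) model, $\rho_y(x)=f_y(\langle w^*,x\rangle)$. Each $f_y$ is non-decreasing where $u\le\frac12$ and non-increasing where $u\ge\frac12$. Further, $f_1-f_{-1}$ is non-increasing and $\rho_{\max}<\frac12$. For this model and any non-decreasing $u$, Menon et al. (2016, Appendix A) show that
$$\langle w^*,x\rangle\ge\langle w^*,x'\rangle\implies\bar\eta(x)-\bar\eta(x')\ge(1-2\rho_{\max})(\eta(x)-\eta(x')).\tag{2}$$

The theorem we improve is their Proposition 10. It states that for $\eta\in\mathrm{SIM}(L,W)$ and Lipschitz SIN noise, the SLIsotron drives $\mathrm{reg}_{\rm rank}$ to zero, and also $\mathrm{reg}_{01}$ if $f_1=f_{-1}$.

### 2.3 Existing work on efficient learning from noisy labels

Three lines of work are relevant.

1. *Arbitrary marginals, weaker targets.* For separable $\mathcal D$, IDN is Massart noise. Corrupted error $\rho_{\max}+\epsilon$ is then attainable in polynomial time (Diakonikolas et al., 2019; Diakonikolas and Zarifis, 2024). Chen et al. (2020) and Chandrasekaran et al. (2024) extend this to generalised linear models. These results compete with an upper envelope of the noise, so the clean regret need not vanish. Reaching the Bayes risk is hard for statistical query algorithms in general (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022).

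2. *Structured marginals.* The Bayes risk is attainable in polynomial time for homogeneous halfspaces under isotropic log-concave marginals (Diakonikolas et al., 2020a). For general halfspaces under the Gaussian, the statistical query complexity is $d^{\Theta(\log(1/\epsilon))}$ (Diakonikolas et al., 2022).

3. *Agnostic learning.* The Isotron (Kalai and Sastry, 2009; Kakade et al., 2011) has agnostic guarantees for convex matching losses (Hu et al., 2024), which do not control 0-1 regret. Shalev-Shwartz et al. (2011) handle the 0-1 loss at margin $\gamma$ in time $\mathrm{poly}(d)\exp(\tilde O(1/\gamma))$. With an effective margin of order $\epsilon$, this gives time $\mathrm{poly}(d)\exp(\tilde O(1/\epsilon))$ for bounded logistic models under bounded IDN. We know of no better earlier bound for high dimensions and arbitrary marginals.

We obtain vanishing clean regret (unlike 1), for arbitrary marginals (unlike 2), with much smaller exponents than 3.

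## 3 The distortion of a noise model

### 3.1 Boundary consistency up to a factor

Under SIN noise, moving away from the boundary never makes a label less informative. We ask for this only after moving $\lambda$ times further away.

**Definition 1 (Distortion).** The function $\bar\eta$ has *distortion $\lambda\ge1$ at $t$, with tolerance $\xi\ge0$*, if there are an affine function $s$ and a set $H$, equal to $\{s>0\}$ or $\{s\ge0\}$, such that on a set of $M$-probability one:

(a) $\bar\eta\ge t-\xi/\lambda$ on $H$, and $\bar\eta\le t+\xi/\lambda$ outside $H$;

(b) if $x,x'$ are both in $H$ or both outside it, and $|\bar\eta(x')-t|>\xi$, then
$$|s(x)|>\lambda|s(x')|\implies|\bar\eta(x)-t|\ge|\bar\eta(x')-t|.$$

The tolerance is zero unless stated. Condition (b) says nothing about pairs whose distances to the boundary are within a factor $\lambda$. Thus $\bar\eta$ may depend on every coordinate of $x$, and need not lie in any class of bounded complexity.

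### 3.2 Special cases

Fix $\beta\in(0,1]$. Call the noise *$\beta$-balanced* if
$$\bar\eta(x)-\tfrac12=a(x)\,(\eta(x)-\tfrac12)\quad\text{for some }a\colon\mathbb R^d\to[\beta,2].$$
Every IDN model is $\beta$-balanced with $\beta=1-2\rho_{\max}$. Label-dependent noise is $\beta$-balanced if $|\rho_1-\rho_{-1}|\le(1-\rho_1-\rho_{-1}-\beta)|2\eta-1|$. Cannings et al. (2020) use a similar condition in their statistical analysis.

**Lemma 1.** *The following distortions hold, at every $t$ in (i) and at $t=\frac12$ in (ii)–(v).*

(i) *SIN noise, with any non-decreasing $u$, has $\lambda=1$.*

(ii) *Let $\eta=\mathbf 1[s>0]$ with $s$ affine. IDN with flip probability $g(b(x)|s(x)|)$, for non-increasing $g$ and arbitrary $b(x)\in[1,\lambda]$, has distortion $\lambda$.*

(iii) *Let $\eta-\frac12=b\cdot s$ with $s$ affine and $b(x)\in[\mu,L]$, $\mu>0$. Any $\beta$-balanced noise has $\lambda=2L/(\mu\beta)$. For the logistic model $\eta=1/(1+e^{-s})$ with $|s|\le W$, this gives $\lambda=(2+W)/\beta$.*

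(iv) *Let $\eta(x)=\mathbf 1[\langle w^*,x\rangle>0]$ on $\mathbb B^d$, with $\|w^*\|=1$ and margin $\gamma$. Any $\beta$-balanced noise has $\lambda=1/\gamma$.*

(v) *Let $\eta\in\mathrm{SIM}(L,W)$ and $\xi>0$. Any $\beta$-balanced noise has $\lambda=1+4LW/\xi$, with tolerance $\xi$.*

Case (ii) describes an annotator who misjudges the distance to the boundary by a bounded factor. It is a form of the heteroscedastic binary choice model (Manski, 1985).

## 4 Learning under bounded distortion

Let $k=k(\lambda,\epsilon)$ be the least odd positive integer with
$$\Big(\frac{\sqrt\lambda-1}{\sqrt\lambda+1}\Big)^{k}\le\frac{\epsilon}{24}.$$
Then $k(1,\epsilon)=1$, and always $k\le2+\frac12\sqrt\lambda\ln(24/\epsilon)$. Let $\Phi(x)$ list the $B=\binom{d+k}{k}$ monomials of degree at most $k$. For a large absolute constant $C$, set
$$\alpha=\frac1{\lceil11/\epsilon\rceil},\quad\tau=\frac{\alpha}{\lceil4\lambda\rceil},\quad\kappa=\frac{\alpha\tau^2}{256B^2},\quad n=\Big\lceil\frac{CB^2}{\kappa^2}\ln\frac1\kappa\Big\rceil,\quad\ell=\frac{8B^2}{\alpha\tau n}.$$

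### 4.1 A low-degree certificate for mistakes

**Lemma 2.** *Let $\bar\eta$ have distortion $\lambda$ at $t$, with tolerance at most $\epsilon/60$. Take finitely many points from the set in Definition 1, and suppose that $q\in[c,c+\tau]\subseteq[0,1]$ on them, where $c\ge t-\tau$. Then some polynomial $p$ of degree at most $k$ satisfies, at each of these points,*
$$(\bar\eta-q)\,p\ \ge\ \tau|p|+(t-\bar\eta)_+-2\alpha.\tag{3}$$

Two features of (3) matter. It holds pointwise, so it survives any reweighting of the instances. It also contains the term $\tau|p|$, so large values of $p$ only help. Together these let us dispense with bounds on the instances.

### 4.2 An algorithm that corrects its level sets

The algorithm seeks such a polynomial by least squares, after shrinking instances of high leverage.

> **Algorithm.** Start from $q\equiv\frac12$, and partition $[0,1]$ into intervals of length $\tau$. Repeat at most $\kappa^{-2}$ times, and then return $q$:
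>
> 1. Draw $n$ fresh corrupted examples, and put $r_i=\mathbf 1[\bar y_i=1]-q(x_i)$.
> 2. For each interval $I$, use the examples with $q(x_i)\in I$ as follows. Compute the weights $\omega_i$ and the function $\omega(\cdot)$ of Lemma 8. Find $P$ of degree at most $k$ minimising $\sum_i(r_i-\omega_iP(x_i))^2$. Form the sets
> $$A=\{x:q(x)\in I,\ \pm\,\omega(x)P(x)>\theta\},\qquad\theta\in\{0\}\cup\{|\omega(x_i)P(x_i)|\}_i.$$
> 3. If some $A$ has $|\sum_{x_i\in A}r_i|\ge2\kappa n$, move $q$ by $\kappa$ on $A$ in the direction of this sum, and clip to $[0,1]$. Otherwise stop.

**Theorem 3.** *Take any $\bar{\mathcal D}$ on $\mathbb R^d\times\{\pm1\}$. Given $\lambda$ and $\epsilon$, the algorithm uses samples and time*
$$\mathrm{poly}\Big(\tbinom{d+k(\lambda,\epsilon)}{k(\lambda,\epsilon)},\lambda,\tfrac1\epsilon\Big)\le d^{O(\sqrt\lambda\log(1/\epsilon))}.$$
*Its output satisfies $\mathbb E\,\overline{\mathrm{reg}}_t(q)\le\epsilon$ for every $t\in[0,1]$ at which $\bar\eta$ has distortion $\lambda$ with tolerance at most $\epsilon/60$.*

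The cost is polynomial when $\lambda=1$, and also when $\lambda\le1+\epsilon^{c}$ for a fixed $c>0$. On the unit ball, random projection removes $d$ from the base of the exponential.

**Proposition 4.** *Let $M$ be supported on $\mathbb B^d$. Suppose Definition 1 holds with $\xi\le\epsilon/360$ and $s(x)=\langle w,x\rangle+w_0$, where $\|w\|\le1$. Suppose also that for a known $\gamma\in(0,1]$, we have $|\bar\eta-t|\le\xi/\lambda$ almost everywhere on $\{|s|<\gamma\}$. Then $\mathbb E\,\overline{\mathrm{reg}}_t(q)\le\epsilon$ is attainable in time $\mathrm{poly}(d)\,(2/\gamma)^{O(\sqrt\lambda\log(1/\epsilon))}$.*

### 4.3 Relation to existing work

The outer loop is multicalibration (Hébert-Johnson et al., 2018), viewed as boosting as in Globus-Harris et al. (2023). Chen et al. (2020) use a related procedure that splits and merges regions. The reweighting adapts that of Cohen et al. (2015).

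Chebyshev and sign-matching polynomials appear as certificates under structured marginals in Diakonikolas et al. (2020b, 2022). A square-root saving from one-sided approximation appears in Kanade and Thaler (2014), for reliable learning. Our contribution here is the pointwise inequality (3), and its use to reach the Bayes risk under arbitrary marginals.

## 5 Classification and ranking on the clean distribution

### 5.1 Classification under arbitrary instance-dependent noise

**Corollary 5.** *Under $\beta$-balanced noise, and in particular under any IDN with $\beta=1-2\rho_{\max}$, one can attain $\mathbb E\,\mathrm{reg}_{01}\le\epsilon$ from corrupted samples in the following times.*

| Setting | Time |
|---|---|
| SIN noise, any non-decreasing link | $\mathrm{poly}(d,1/(\beta\epsilon))$ |
| Lemma 1(ii) or (iii) | $d^{O(\sqrt\lambda\log(1/(\beta\epsilon)))}$ |
| Logistic on $\mathbb B^d$ with $\lVert w^*\rVert\le W$, so $\lambda=(2+W)/\beta$ | $\mathrm{poly}(d)\,(\lambda/\epsilon)^{O(\sqrt\lambda\log(\lambda/\epsilon))}$ |
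| Halfspace with margin $\gamma$ | $\mathrm{poly}(d)\,(1/(\beta\epsilon))^{O(\gamma^{-1/2}\log(2/\gamma))}$ |
| Any $\eta\in\mathrm{SIM}(L,W)$, with $LW\ge1$ | $\mathrm{poly}(d)\exp\tilde O\big(\sqrt{LW/(\beta\epsilon)}\big)$ |

For fixed $W$ and $\beta$, the third row improves $\exp(\tilde O(1/\epsilon))$ to $\exp(O(\log^2(1/\epsilon)))$. The last two rows take the square root of the exponent given by agnostic learning.

### 5.2 Ranking under order-preserving noise

Arbitrary IDN can reverse the order of two instances, so ranking needs a different condition. Call the noise *$\beta$-ordered* if
$$\eta(x)>\eta(x')\implies\bar\eta(x)-\bar\eta(x')\ge\beta\,(\eta(x)-\eta(x')).$$
By (2), SIN noise qualifies with $\beta=1-2\rho_{\max}$. In general, $\bar\eta$ need not be a function of the score where the link is flat.

**Proposition 6.** *One can attain $\mathbb E\,\mathrm{reg}_{\rm rank}(q)\le\epsilon/(\pi(1-\pi))$ from corrupted samples:*

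(i) *in time $\mathrm{poly}(d,1/(\beta\epsilon))$, for SIN noise and any non-decreasing link;*

(ii) *in time $d^{O(\sqrt{1+LW/\epsilon}\,\log(1/(\beta\epsilon)))}$, for any $\eta\in\mathrm{SIM}(L,W)$ and any $\beta$-ordered noise.*

Part (i) and the first row of Corollary 5 recover both guarantees of Menon et al.'s Proposition 10.

## 6 Is the exponent necessary?

A statistical query (SQ) learner accesses $\bar{\mathcal D}$ through expectations of $[-1,1]$-valued functions, each answered to within $\delta$. If it makes $N$ queries, we call $N/\delta^2$ its *cost*.

**Theorem 7.** *There is an absolute constant $c>0$ with the following properties.*

(i) *For each $\lambda>1$ there is $C_\lambda$ such that the following holds whenever $\epsilon\le1/C_\lambda$ and $d\ge C_\lambda\log^2(1/\epsilon)$. Consider logistic models on $\mathbb R^d$ whose linear score satisfies $1\le|s|\le\lambda$, under IDN with $\rho_{\max}\le0.45$. These have distortion $\lambda$ at $\frac12$. Any SQ learner with $\mathbb E\,\mathrm{reg}_{01}\le\epsilon$ on all of them has cost at least*
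$$d^{\,c\,k(\lambda,\epsilon)/\log(2\lambda)}.$$
*The same holds with $\eta=\mathbf 1[s>0]$.*

(ii) *Let $\gamma\le c$ and $\epsilon\le\gamma^{1/c}$. For halfspaces with margin $\gamma$, under the same noise and in some dimension $\mathrm{poly}(1/\gamma)\log(1/\epsilon)$, the cost is at least $(1/\epsilon)^{c\gamma^{-1/2}/\log(1/\gamma)}$.*

So every fixed $\lambda>1$ forces an exponent of order $\log(1/\epsilon)$. The square roots in Theorem 3 and in the margin bound are matched up to logarithms.

The closest earlier bound is the $d^{\Omega(\log(1/\epsilon))}$ of Diakonikolas et al. (2022) for Gaussian halfspaces. Theorem 7 holds for distortions arbitrarily close to one, and tracks the growth of the exponent with $\lambda$. The proof uses a dual polynomial in the style of Špalek (2008), hidden coordinates as in Sherstov (2011), and the counting argument of Szörényi (2009).

## 7 Conclusion

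Efficient learning does not need the noise to be a function of the true score. Agreement up to a factor $\lambda$ suffices, at an exponent that SQ learners cannot substantially lower. Our predictor is not linear, and our lower bound concerns SQ learners only. The factor $\log\lambda$ between the exponents remains open, as does the optimality of the bounds for general $\mathrm{SIM}(L,W)$.

## A Additional helper results

### A.1 Shrinking instances of high leverage

**Lemma 8.** *Given at most $n$ points $x_i$, one can compute weights $\omega_i\in[0,1]$ in polynomial time with the following properties. Write*
$$V=\mathrm{span}\{\Phi(x_i):\omega_i=1\},\qquad Q(x)=\Phi(x)^\top\Big(\sum_i\omega_i^2\Phi(x_i)\Phi(x_i)^\top\Big)^{+}\Phi(x).$$
*Let $\omega(x)=\min\{1,\sqrt{\ell/Q(x)}\}$ if $\Phi(x)\in V$, and $\omega(x)=0$ otherwise. Then:*

(i) *every vector $e=(\omega_iP(x_i))_i$ with $\deg P\le k$ has $\|e\|_\infty\le\sqrt\ell\,\|e\|_2$;*

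(ii) *at most $8B^2/\ell=\alpha\tau n$ weights differ from one;*

(iii) *$(1-1/n)\,\omega(x_i)\le\omega_i\le\omega(x_i)$ for all $i$.*

*Proof.* Start with unit weights. While some $i$ has leverage $\omega_i^2Q(x_i)>\ell$, multiply $\omega_i$ by $1-1/n$, and then set $\omega_j=0$ for every $j$ with $\Phi(x_j)\notin V$.

The leverage of $i$ is the maximum of $e_i^2/\|e\|_2^2$ over the nonzero vectors in (i), so (i) holds on termination. This formula also shows that, while $\omega_i>0$, lowering other weights cannot lower the leverage of $i$. A step on $i$ multiplies its leverage by at least $(1-1/n)^2$. Hence every point with $0<\omega_i<1$ always has leverage above $(1-1/n)^2\ell\ge\ell/4$. This gives (iii) for such points. It is immediate for unit weights, and holds for zero weights because $V$ only shrinks.

Leverages sum to at most $B$, so at most $4B/\ell$ weights are fractional at any time. Only fractional weights are zeroed, and only when $\dim V$ drops, which happens at most $B$ times. This gives (ii).

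Finally, before each step, any $\Phi(x_i)$ with $\omega_i>0$ can be expanded in a basis of points of weight one. Then $Q(x_i)$ is at most the squared norm of the coefficients. By Cramer's rule, this is at most exponential in a polynomial of the input length. So each weight is lowered polynomially many times, and all numbers have polynomial length. ∎

### A.2 Hiding a gadget

Expectations on cubes are under the uniform measure. Call a function *$k_0$-high* if its Fourier coefficients of degree at most $k_0$ vanish.

A *$(K,k_0,\lambda,p)$-gadget* consists of functions $F_0,F_1,\sigma$ on $\{\pm1\}^K$, $K\ge10$, such that $F_0-1$ and $F_1$ are $k_0$-high, and each point is of one of three types:

- *empty:* $F_0=F_1=0$;
- *positive:* $\sigma\in[1,\lambda]$, $F_0>0$ and $|F_1|\le F_0/3$;
- *negative:* $\sigma\in[-\lambda,-1]$ and $F_0=0<F_1$.

We also require $p=\mathbb E[F_1\mathbf 1_{\rm negative}]\ge2^{-K}$.

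For $x\in\{\pm1\}^{K\times b}$ and a *key* $S\in[b]^K$, put $x_S=(x_{i,S_i})_{i\le K}$.

**Lemma 9.** *Take a gadget, an integer $b\ge2^{10K/k_0}$, and a map $\Psi\colon\{\pm1\}^{K\times b}\to\mathbb R^d$ such that each $\sigma(x_S)$ is linear in $\Psi(x)$. Consider instances $\Psi(x)$ with score $\sigma(x_S)$, a logistic or threshold link, and IDN with $\rho_{\max}\le0.45$. Any SQ learner attaining $\mathbb E\,\mathrm{reg}_{01}\le p/20$ on all such distributions with $1\le|\sigma(x_S)|\le\lambda$ has cost at least $b^{k_0/2}$.*

*Proof.* Give $(x,\bar y)$ the density
$$P_S=(F_0+F_1)(x_S)+\tfrac{\bar y}{5}(F_0-F_1)(x_S).$$
Negative points have total mass $p$ and $\mathbb E[\bar y\mid x]=-0.2$. Positive points have $\mathbb E[\bar y\mid x]\in[0.1,0.4]$. Under either link, $|2\eta-1|\in[0.46,1]$. So $P_S$ is an IDN corruption with $\rho_{\max}\le0.45$.

Greedily choose at least $b^{k_0}2^{-K}$ keys, any two of which agree in at most $k_0$ places. This is possible because each choice excludes at most $2^Kb^{K-k_0}$ keys.

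Let $P_0=1+\bar y/5$ and $g_S=P_S-P_0$. Every character in $g_S$ uses more than $k_0$ bits of $x_S$ and no other bits of $x$. Hence the $g_S$ are orthogonal to each other and to $P_0$. As $P_S$ is a density depending on $K+1$ bits, $\|g_S\|_2^2\le\|P_S\|_2^2\le2^{K+1}$. By Bessel's inequality, a query's expectations under $P_S$ and $P_0$ differ by at least $\delta$ for at most $2^{K+1}/\delta^2$ keys.

Let the oracle answer as under $P_0$ whenever this is allowed, and fix the learner's randomness. For all but $2^{K+1}N/\delta^2$ keys, the learner returns the same classifier $\hat c$. The function $\bar y\,\mathbf 1[\hat c=-1]$ has non-negative mean under $P_0$. If $\hat c$ disagrees with $\mathrm{sign}\,\sigma(x_S)$ on mass at most $p/4$, its mean under $P_S$ is at most $-0.2p+0.4p/4=-p/10$. This can happen for at most $2^{K+1}\cdot100/p^2$ keys.

Regret is at least $0.46$ times the disagreement. By Markov's inequality, for each key the disagreement is at most $p/4$ with probability at least $\frac12$. Averaging over keys gives
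$$N/\delta^2+100/p^2\ge b^{k_0}2^{-2K-2}.$$
The claim follows from $p\ge2^{-K}$ and $b^{k_0/2}\ge2^{5K}\ge2^{4K+10}$. ∎

### A.3 A gadget for small distortion

**Lemma 10.** *Let $\lambda>1$, $\theta=\frac{\lambda-1}{2(\lambda+1)}$ and $A=\lceil20\log_2(1/\theta)\rceil$. For each integer $k_0\ge1$ there is a gadget with $K=\lceil4Ak_0/\theta^2\rceil$, $p=2^{-Ak_0-1}$ and affine $\sigma$.*

*Proof.* Put $m=Ak_0$. Since $A\ge20$ and $\theta^{-2}\le2^{A/10}$,
$$\sum_{i\le k_0}\binom Ki\le(5eA/\theta^2)^{k_0}\le2^{m-2}.$$
Draw $g_1,\dots,g_K\in\mathbb F_2^m$ uniformly, and set $x(v)=((-1)^{\langle g_i,v\rangle})_i$. With probability at least $1-\frac14-2^{m+1}e^{-2m}>0$, both of the following hold:

- no nonempty set of at most $k_0$ of the $g_i$ sums to zero (a union bound);
- the coordinates of $x(v)$ have mean in $[-\theta,\theta]$ for every $v\ne0$ (Hoeffding's inequality).

Fix such vectors. The map $v\mapsto x(v)$ is then injective. Let $\nu$ be the density of $x(v)$ for uniform $v$, and let $U$ be the set of sums of at most $k_0$ of the $g_i$. Define $\psi(x(v))$ as the average of $(-1)^{\langle a,v\rangle}$ over $a\notin U$.

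By orthogonality of characters, $\nu-1$ and $\nu\psi$ are $k_0$-high. Also $\psi(x(0))=1$, while $|\psi(x(v))|\le|U|/(2^m-|U|)\le\frac13$ for $v\neq0$. Take
$$F_0=\nu(1-\psi),\qquad F_1=\nu\psi/2,\qquad\sigma(x)=\frac{1-\frac2K\sum_ix_i}{1-2\theta}.$$
Since $(1+2\theta)/(1-2\theta)=\lambda$, the point $x(0)$ is negative, the other $x(v)$ are positive, and all remaining points are empty. ∎

### A.4 A gadget for large distortion

**Lemma 11.** *For all integers $m,h\ge1$ there is a gadget with $K=800hm$, $k_0=8hm$, $\lambda=8000m^2$ and $p\ge\frac13(840m)^{-40h}$. Its bits form $R=40h$ blocks of size $20m$. With $z_i$ denoting half the sum of block $i$, its score is $\sigma=\frac2h\sum_iz_i^2-1$.*

*Proof. One block.* Let $T=\{0,\pm1\}\cup\{\pm2,\pm4,\dots,\pm2m\}$. Put $\mu(a)=\prod_{a'\in T\setminus\{a\}}(a-a')^{-1}$ on $T$, and $\mu=0$ elsewhere. Define
$$\varphi(a)=\frac{\mu(a)\Pr(z=0)}{\mu(0)\Pr(z=a)}.$$
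The divided difference $\mu$ annihilates polynomials of degree at most $2m+1$. The mean of a degree-$j$ monomial given $z$ is a polynomial in $z$ of degree at most $j$. Hence $\varphi(z)$ is $(2m+1)$-high.

We have $\varphi(0)=1$. By Wallis's product,
$$|\varphi(\pm1)|=\frac12\Big(1+\frac1{10m}\Big)\prod_{j\le m}\frac{4j^2}{4j^2-1}<0.9.$$
For $1\le j\le m$,
$$|\varphi(\pm2j)|=\frac1{4j^2-1}\prod_{i=1}^{j}\Big(1-\frac{2i-1}{m+i}\Big)\prod_{i=1}^{2j}\Big(1+\frac{2i-1}{10m-i+1}\Big)\le\frac13e^{-j^2/(2m)}e^{4j^2/(8m)}=\frac13.$$

*A code.* There is a linear code in $\mathbb F_2^R$ whose distance and dual distance both exceed $4h$. Indeed, at most $2^{0.47R}$ nonzero words have weight at most $4h$. Each lies in the kernel or the row space of a random $(R/2)\times R$ matrix with probability at most $2\cdot2^{-R/2}$, and $2\cdot2^{-0.03R}<1$.

Let $G$ be the indicator of being at distance more than $h$ from the code, scaled to have mean one. Then $G=0$ on words of weight at most $h$, and $G\ge1$ on words of weight $h+1$. Since $G$ is invariant under the code, its non-constant Fourier coefficients have degree above $4h$.

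*The function $F_0$.* Let $J$ count the blocks with $z_i\ne0$. Draw independent bits $Y_i$ with $\mathbb E(-1)^{Y_i}=\varphi(z_i)$, and set
$$F_0=\mathbb E\,G(Y)=\sum_{U\subseteq[R]}\hat G(U)\prod_{i\in U}\varphi(z_i).$$
Then $F_0-1$ is $8hm$-high. A block with $z_i=0$ forces $Y_i=0$, so $F_0=0$ when $J\le h$. Any other block takes each value of $Y_i$ with probability at least $1/20$, so $F_0\ge20^{-R}$ when $J>h$.

*The function $F_1$.* Set
$$F_1=\frac{40^{-R}}3\prod_{i=1}^R\varphi(z_i)\prod_{l=1}^h\Big(1-\frac Jl\Big).$$
The last product is a sum of functions of at most $h$ blocks each. Every resulting term retains at least $39h$ untouched factors $\varphi(z_i)$, so $F_1$ is $8hm$-high.

The last product equals one at $J=0$, vanishes for $1\le J\le h$, and has absolute value $\binom{J-1}{h}\le2^R$ for $J>h$. These three ranges are therefore negative, empty and positive respectively. Finally, $\Pr(z=0)\ge1/(21m)$ gives the bound on $p$, which exceeds $2^{-K}$. ∎

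## B Proofs of results in the main body

**Proof of Lemma 1.** (i) By (2), $\bar\eta$ is a non-decreasing function of the score. So $\{\bar\eta>t\}$ is an open or closed halfspace with normal $w^*$, or is trivial, in which case take $s\equiv\pm1$. Both conditions follow by monotonicity.

In the other cases take $H=\{s>0\}$, for which (a) is immediate.

(ii) If $|s(x)|>\lambda|s(x')|$, then $b(x)|s(x)|>b(x')|s(x')|$. So $x$ is flipped no more often than $x'$.

(iii) We have $\beta\mu|s|\le|\bar\eta-\frac12|\le2L|s|$. For the logistic model, $y/(1+y)\le\tanh y\le y$ for $y\ge0$ gives $L=\frac14$ and $\mu=1/(4+2W)$.

(iv) Here $s(x)=\langle w^*,x\rangle$ has $|s|\in[\gamma,1]$, so (b) is vacuous.

(v) If $u\ne\frac12$ throughout $[-W,W]$, take $s\equiv\pm1$. Otherwise take $s(x)=\langle w^*,x\rangle-z_0$, where $u(z_0)=\frac12$ and $|z_0|\le W$. Then $|s|\le2W$ and $|\bar\eta-\frac12|\le2L|s|$. Any $x'$ in (b) has $|s(x')|>\xi/(2L)$, so (b) is vacuous. ∎

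**Proof of Lemma 2.** The parameters satisfy $\xi/\lambda\le\tau$, $\xi\le\alpha$ and $4\lambda\tau\le\alpha$. Write
$$\Delta=\bar\eta-q,\qquad\chi=(t-\bar\eta)_+,\qquad\Gamma=\Delta p-\tau|p|.$$
We need $\Gamma\ge\chi-2\alpha$. Call a point *low* if $\bar\eta<t-\alpha$, and *high* if $\bar\eta>\max(c,t)+\alpha$. Low points lie outside $H$. High points lie in $H$ and have $\Delta\ge\tau$. On $H$ we have $\chi\le\tau$.

If no point is low, take $p=0$. If no point is high, take $p=-1$. Then $\Gamma\ge c-\bar\eta-\tau$, which is at least $\chi-2\tau$ if $\bar\eta<t$, and at least $-\alpha-2\tau$ otherwise.

Now suppose both kinds occur. Let $a\ge0$ be the least value of $s$ at a high point. By (b), every point with $s>\lambda a$ is high.

*Case 1: $c\ge t+2\tau$.* Let $s_0$ be the largest value of $s$ at the given points outside $H$. Then $s_0\le0$ and $s_0<a$. Put $\sigma=(s-s_0)/(a-s_0)$. Points outside $H$ have $\sigma\le0$, and points in $H$ have $\sigma>0$. Points with $\sigma<1$ are not high, and points with $\sigma>\lambda$ are high.

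If $\lambda=1$, take $p=\sigma-1$. Otherwise, with $T_k$ the Chebyshev polynomial, take
$$p=T_k\Big(\frac{2\sigma-\lambda-1}{\lambda-1}\Big)\Big/\,T_k\Big(\frac{\lambda+1}{\lambda-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt\lambda+1}{\sqrt\lambda-1}\big)^k\ge1/\alpha$. As $k$ is odd, there are four possibilities.

- If $\sigma\le0$, then $p\le-1$ and $\Delta\le-\tau-\chi$, so $\Gamma\ge\chi$.
- If $0<\sigma<1$, then $-1\le p\le0$ and $\Delta\le\alpha$, so $\Gamma\ge-\alpha-\tau$.
- If $1\le\sigma\le\lambda$, then $|p|\le\alpha$, so $\Gamma\ge-\alpha-\tau$.
- If $\sigma>\lambda$, then $p\ge0$ and $\Delta\ge\tau$, so $\Gamma\ge0$.

The last three suffice because $\chi\le\tau$ there.

*Case 2: $c<t+2\tau$.* Now $q\in[t-\tau,t+3\tau]$. Let $s_0$ be the largest value of $s$ at a low point, and take $p=(s-a)/(a-s_0)$.

At low points, $p\le-1$ and $\Delta\le\tau-\chi$, so $\Gamma\ge(\chi-2\tau)|p|\ge\chi-2\tau$. At high points, $\Gamma\ge0=\chi$. By (b), every other point has $\lambda s_0\le s\le\lambda a$, and hence $|p|\le\lambda$. For these points:

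- Outside $H$, we have $p\le0$, $\Delta\le2\tau$ and $\chi\le\alpha$. So $\Gamma\ge-3\lambda\tau\ge\chi-2\alpha$.
- In $H$ with $p\ge0$, we have $\Delta\ge-4\tau$. So $\Gamma\ge-5\lambda\tau\ge\chi-2\alpha$.
- In $H$ with $p<0$, we have $p\ge-1$ and $\Delta\le\alpha+\tau$. So $\Gamma\ge-\alpha-2\tau\ge\chi-2\alpha$. ∎

**Proof of Theorem 3.** We analyse each round conditionally on the current $q$.

*Every update makes progress.* The condition $\omega(x)P(x)>\theta$ is the conjunction of
$$\mathrm{dist}(\Phi(x),V)^2\le0,\qquad P(x)>\theta,\qquad\ell P(x)^2>\theta^2Q(x).$$
Each is an inequality for a quadratic form in $\Phi(x)$. So for each of the $1/\tau$ intervals, the possible sets $A$ have VC dimension $O(B^2)$. The standard VC bound, applied to the bounded residuals, shows that except with probability $\kappa^4$,
$$\Big|\frac1n\sum_{x_i\in A}r_i-\mathbb E_M[(\bar\eta-q)\mathbf 1_A]\Big|\le\kappa\quad\text{for all such }A.$$
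An update then lowers $\mathbb E_M(\bar\eta-q)^2$ by at least $2\kappa^2-\kappa^2$, and clipping does not raise it. This quantity starts at no more than $\frac14$, so the algorithm stops before the round limit.

*Large regret forces an update.* Suppose the first term of (1) exceeds $5\alpha$. Write $\chi_i=(t-\bar\eta(x_i))_+$ and $\Delta_i=\bar\eta(x_i)-q(x_i)$. Except with probability $e^{-2\alpha^2n}$, we have $\sum_i\chi_i\mathbf 1[q(x_i)\ge t]\ge4\alpha n$. So some interval $I$ with left endpoint $c\ge t-\tau$ satisfies
$$\sum_{q(x_i)\in I}(\chi_i-2\alpha)\ge2\alpha\tau n.$$
Restrict all vectors to these examples. By Lemma 8(ii), $\sum_i\omega_i(\chi_i-2\alpha)>0$. Take $p$ from Lemma 2 and put $e_i=\omega_ip(x_i)$. Multiplying (3) by $\omega_i$ and summing gives
$$\langle\Delta,e\rangle>\tau\|e\|_1.$$
In particular $e\ne0$. Lemma 8(i) and $\|e\|_2^2\le\|e\|_\infty\|e\|_1$ give $\|e\|_1\ge\|e\|_2/\sqrt\ell$.

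The vector $e$ does not depend on this round's labels. By Hoeffding's inequality, $\langle r,e\rangle\ge\frac\tau2\|e\|_1$ except with probability $e^{-\tau^2/(2\ell)}$.

The fitted vector $v=(\omega_iP(x_i))_i$ is the projection of $r$ onto a space containing $e$. Hence $\|v\|_2\ge\tau/(2\sqrt\ell)$. Using Lemma 8(i) again, and $\tau/\ell=32\kappa n$,
$$\langle r,v\rangle=\|v\|_2^2\ge\frac{\tau}{2\ell}\|v\|_\infty=16\kappa n\|v\|_\infty.$$

Put $\tilde v_i=\omega(x_i)P(x_i)$. By Lemma 8(iii), $\|v\|_\infty\ge\frac12\|\tilde v\|_\infty$ and $\|v-\tilde v\|_1\le\|\tilde v\|_\infty$. Therefore
$$\int_0^{\|\tilde v\|_\infty}\Big(\sum_{\tilde v_i>\theta}r_i-\sum_{-\tilde v_i>\theta}r_i\Big)d\theta=\langle r,\tilde v\rangle\ge(8\kappa n-1)\|\tilde v\|_\infty\ge4\kappa n\|\tilde v\|_\infty>0.$$
For some $\theta$, one of the two sums has absolute value at least $2\kappa n$, so the algorithm updates. The second term of (1) is handled by replacing $(\bar\eta,q,t,s)$ with $(1-\bar\eta,1-q,1-t,-s)$.

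*Conclusion.* Each round has at most five failure events, each of probability at most $\kappa^4$. The total failure probability is at most $5\kappa^2\le\alpha$. Without a failure, both terms of (1) end at no more than $5\alpha$. Hence $\mathbb E\,\overline{\mathrm{reg}}_t(q)\le11\alpha\le\epsilon$.

There are at most $\kappa^{-2}$ rounds of $n$ examples, and $q$ is evaluated by replaying the updates. Each $\theta^2$ is rational, so all tests can be made exactly in polynomial time. ∎

**Proof of Proposition 4.** Let $k'=k(3\lambda,\epsilon/2)=\Theta(\sqrt\lambda\log(1/\epsilon))$ and $d'=\lceil C'/\gamma^3\rceil k'$, for a large constant $C'$. Draw a uniform sign matrix $\Pi\in\{\pm1\}^{d'\times d}$. Run the algorithm on the instances $\Pi x$, with parameters $(3\lambda,\epsilon/2)$. It uses $N\le(C'/\gamma)^{O(k')}$ examples, and runs in the stated time.

Put $\tilde s(z)=\langle\Pi w,z\rangle/d'+w_0$, and call $x$ *good* if $|\tilde s(\Pi x)-s(x)|\le\gamma/2$. Each $x$ is good except with probability $\zeta\le4e^{-\Omega(\gamma^2d')}$ over $\Pi$ (Arriaga and Vempala, 2006). For large $C'$, we have $(N+1)\zeta\le\epsilon/4$.

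Fix $\Pi$ and condition on $x$ being good. The resulting class-probability $\eta'(z)$ is an average of $\bar\eta$ over good preimages of $z$. We claim that it has distortion $3\lambda$ with tolerance $3\xi$, witnessed by $\{\tilde s>0\}$. We check the positive side; the other is symmetric.

For (a), a good preimage of a point with $\tilde s>0$ has $s>0$ or $|s|<\gamma$. In both cases $\bar\eta\ge t-\xi/\lambda$.

For (b), suppose $\eta'(z')>t+3\xi$ and $\tilde s(z)>3\lambda\tilde s(z')>0$. Some good preimage $x'$ of $z'$ has $\bar\eta(x')\ge\eta'(z')$. Then $s(x')\ge\gamma$, so $\tilde s(z')\ge s(x')/2$. Every good preimage $x$ of $z$ thus has $s(x)>\frac32\lambda s(x')-\frac\gamma2\ge\lambda s(x')$. Hence $\bar\eta(x)\ge\bar\eta(x')$, and averaging proves (b).

By the check of (a), the average of $(t-\bar\eta)_+$ over good preimages is at most $(t-\eta')_++\xi$. The same holds for the other term of (1). Couple the actual sample with one conditioned to be good. Theorem 3 then bounds the expected regret by $\epsilon/2+2\xi+(N+1)\zeta\le\epsilon$. ∎

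**Proof of Corollary 5.** As in Menon et al. (2016, Proposition 4), balance gives
$$\mathrm{reg}_{01}(\mathrm{sign}(2q-1))\le\tfrac2\beta\,\overline{\mathrm{reg}}_{1/2}(q).$$
So accuracy $\beta\epsilon/2$ suffices. The first two rows follow from Lemma 1 and Theorem 3.

The others follow from Proposition 4 with $\xi=\beta\epsilon/720$. In the margin case the slab $\{|s|<\gamma\}$ has no mass. In the remaining cases $|\bar\eta-\frac12|\le2L|s|$, so we use the score $s/W$ and $\gamma=\min\{1,\xi/(2\lambda LW)\}$. A constant score $s\equiv\pm1$ is left unscaled, and has an empty slab. ∎

**Proof of Proposition 6.** For a level $v\in(\inf\eta,\sup\eta)$, define
$$t(v)=\sup\{\bar\eta(x)+\beta(v-\eta(x)):\eta(x)<v\}.$$
The noise is $\beta$-ordered. So wherever $\eta\ne v$, the difference $\bar\eta-t(v)$ has the sign of $\eta-v$, and at least $\beta$ times its magnitude.

Call $v$ *regular* if $\bar\eta$ has distortion $\lambda$ at $t(v)$. In (i), all levels are regular with $\lambda=1$.

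In (ii), take $\lambda=1+8LW/\epsilon$. For all but countably many $v$, the set $\{\eta=v\}$ is null and can be discarded. Choose $z_v\in[-W,W]$ with $u(z_v)=v$, and put $s(x)=\langle w^*,x\rangle-z_v$. Then (a) holds, and (b) can fail only for a pair with $\eta(x)=\eta(x')$.

The scores of such a pair lie in a maximal interval $I\subseteq[-W,W]$ on which $u$ is constant. Moreover, $z_v\notin I$ and $|I|>(\lambda-1)\,\mathrm{dist}(z_v,I)$. The points $z_v$ with this property lie in a set of length at most $\sum_I2|I|/(\lambda-1)\le4W/(\lambda-1)$. As $u$ is $L$-Lipschitz, the irregular levels have measure at most $\epsilon/2$.

Run the algorithm with accuracy $\beta\epsilon^2/16$. Say that $v$ is *missed* at $x$ if $(\eta(x)-v)(q(x)-t(v))\le0$. For regular $v$, Theorem 3 gives
$$\mathbb E\big[|\eta-v|\,\mathbf 1[v\text{ missed}]\big]\le\epsilon^2/16.$$
Let $m(x)$ be the measure of regular levels missed at $x$. Splitting at $|\eta(x)-v|=\epsilon/4$ gives $\mathbb E\,m\le\epsilon/2+\epsilon/4$.

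If $\eta(x)>\eta(x')$ but $q(x)\le q(x')$, every level between them is missed at $x$ or at $x'$. Hence $\eta(x)-\eta(x')\le\epsilon/2+m(x)+m(x')$. The AUC regret formula of Clémençon et al. (2008) gives
$$\mathrm{reg}_{\rm rank}(q)\le\frac{\mathbb E_{x,x'\sim M}\big[|\eta(x)-\eta(x')|\,\mathbf 1[(\eta(x)-\eta(x'))(q(x)-q(x'))\le0]\big]}{2\pi(1-\pi)}.$$
The numerator has expectation at most $2\epsilon$. ∎

**Proof of Theorem 7.** (i) Since $1\le|s|\le\lambda$, condition (b) is vacuous and the distortion is $\lambda$.

For $\lambda<8000$, use Lemma 10 with the largest $k_0$ such that $p\ge20\epsilon$. Then $k_0=\Theta(\log(1/\epsilon)/\log(1/\theta))$. On this range, $\log(1/\theta)=O\big(\log\frac{\sqrt\lambda+1}{\sqrt\lambda-1}\big)$, so $k_0=\Omega(k(\lambda,\epsilon))$. Take $\Psi(x)=(x,1)$.

For $\lambda\ge8000$, use Lemma 11 with $m=\lfloor\sqrt{\lambda/8000}\rfloor$ and the largest $h$ such that $\frac13(840m)^{-40h}\ge20\epsilon$. Then $k_0=\Omega(\sqrt\lambda\log(1/\epsilon)/\log\lambda)$. Let $\Psi(x)$ list, for each block, all ordered products of two of its $20mb$ candidate bits, followed by the constant $\sqrt R$. This takes $R(20mb)^2+1$ coordinates.

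In both cases set $b=\lfloor d^{1/4}\rfloor$. For $C_\lambda$ large enough, $b\ge2^{10K/k_0}$ and $\Psi$ fits in $\mathbb R^d$. Lemma 9 gives cost $d^{\Omega(k_0)}$.

(ii) Use Lemma 11 with the same $\Psi$, and the constant $b=2^{1000}=2^{10K/k_0}$. Then $\|\Psi(x)\|=O(m\sqrt R)$. The weight vector representing $\sigma(x_S)$ has $R(20m)^2$ entries equal to $1/(2h)$ and one equal to $-1/\sqrt R$. Its norm is therefore $O(m/\sqrt R)$. Since $|\sigma|\ge1$ on the support, the normalised margin is $\Omega(1/m^2)$.

We may thus take $m=\Theta(\gamma^{-1/2})$ and $h=\Theta(\log(1/\epsilon)/\log(1/\gamma))$. Lemma 9 gives cost at least $b^{4hm}$, which is the stated bound. ∎
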